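# Minimax risk of sparse RKHS meta-models in the regression model with log-concave error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the shape of the error law affects the estimation of a sparse Hoeffding decomposition whose terms lie in tensor product reproducing kernel Hilbert spaces. For models with interactions, we determine the minimax $L^2$ risk for every log-concave error, up to constants that do not depend on the error law. For densities proportional to $\exp(-|x|^\alpha)$, the risk is the Gaussian risk with $n\alpha$ observations plus the risk under uniform error. The latter contains a term in which smoothing and variable selection interact. Because of it, the risk is not given by the Hellinger modulus at the entropy of the model, and pairwise interactions can be harder than additive models by a power of $n$. The rate is attained without knowing $\alpha$.

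## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)$ satisfying
$$Y=m(X)+\varepsilon. \tag{1}$$
The coordinates of $X=(X_1,\dots,X_d)$ are independent with a known law, and $d$ may be much larger than $n$. The error $\varepsilon$ is independent of $X$. Its density $\pi$ belongs to the set $\mathcal L$ of log-concave densities with mean $0$ and variance $1$. The main example is $\pi_\alpha$, $2\le\alpha\le\infty$, the density proportional to $\exp(-|x|^\alpha)$ rescaled to variance $1$. Thus $\pi_2$ is Gaussian and $\pi_\infty$ is uniform.

The Hoeffding decomposition of $m$ has at most $s$ non-constant terms. Each involves at most $r$ variables and lies in the unit ball of a reproducing kernel Hilbert space (RKHS) of smoothness $\beta$.

Kamari, Huet and Taupin (2020) bounded the risk of the ridge group sparse estimator in this model when $\pi=\pi_\alpha$, $2<\alpha<\infty$. They aim at the Gaussian rate, and they reach it under a condition that requires $\beta>(\alpha-2)/4$. A large $\alpha$ thus appears as an obstacle. We ask the opposite question: *how much can be gained from a large $\alpha$, and does the gain depend on the presence of interactions?*

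Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, $\pi^t=\pi(\cdot-t)$ and
$$H(t)=h^2(\pi^t,\pi).$$
Earlier work suggests an answer in terms of $H$.

Raskutti, Wainwright and Yu (2012) showed that, with Gaussian error, the minimax risk of a sparse additive model is the sum of a smoothing term and the selection term $s\log(d/s)/n$. Yang and Tokdar (2015) found the same structure for multivariate components, and Huet and Taupin (2017) proved upper bounds of this form for Hoeffding decompositions. In tensor product spaces the order $r$ only changes a logarithm (Lin, 2000).

Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) studied Hölder regression with irregular error in fixed dimension. For one variable, a jump of $\pi$ at the boundary of its support improves the squared risk to $n^{-2\beta/(\beta+1)}$.

Yi and Neykov (2024) obtained fast rates for linear regression, including sparse linear regression, with uniform error. For symmetric log-concave error, Compton and Valiant (2025) and Wang and Gao (2026) treated location estimation. Compton and Schramm (2026) treated linear regression with $D$ coefficients and a sub-Gaussian design. Up to logarithms, their optimal error $\rho$ solves
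$$nH(\rho)\approx D. \tag{2}$$

One would therefore expect (2) to hold in model (1), with $D$ the sum of the smoothing entropy and $s\log d$. We show that this is false, by a power of $n$, and we give the correct rule. The selection cost has to be compared with $H$ at a larger amplitude than $\rho$, and this amplitude depends on whether interactions are allowed. To our knowledge, the minimax risk of these models under irregular error had not been determined, even for $r=1$ and uniform error.

The upper bound uses two tools:

- nets that shrink quickly as the tolerated pointwise error grows, obtained from the dual Sudakov minoration;
- robust tests that ignore every discrepancy below a given tolerance.

Section 2 describes the model and Section 3 states the results. Section 4 presents the main arguments. The proofs are in Sections 5 to 7.

## 2 Meta-modelling

### 2.1 RKHS construction

We use the ANOVA spaces of Durrande et al. (2013). The variables $X_a$ have a common law $P_1$. Let $\mathcal H_0$ be a RKHS of centered functions with kernel $\sum_{\ell\ge1}\omega_\ell\phi_\ell(x)\phi_\ell(x')$, where the $\phi_\ell$ are orthonormal in $L^2(P_1)$. For a non-empty $v\subset\{1,\dots,d\}$ and $\ell=(\ell_a)_{a\in v}$, put
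$$\phi_{v,\ell}(x)=\prod_{a\in v}\phi_{\ell_a}(x_a),\qquad \omega_{v,\ell}=\prod_{a\in v}\omega_{\ell_a},\qquad \langle\ell\rangle=\prod_{a\in v}\ell_a .$$
The space $\mathcal H_v$ consists of the functions $f_v=\sum_\ell c_\ell\phi_{v,\ell}$ with $\|f_v\|_{\mathcal H_v}^2=\sum_\ell c_\ell^2/\omega_{v,\ell}<\infty$. These spaces are orthogonal in $L^2(P_X)$, and $\|\cdot\|_p$ denotes the norm of $L^p(P_X)$.

We assume that, for some $\beta>1/2$ and $B\ge1$:

- **(A1)** $B^{-1}\ell^{-2\beta}\le\omega_\ell\le B\ell^{-2\beta}$ for all $\ell$.
- **(A2)** $\sum_{\ell\le J}\phi_\ell^2\le BJ$ for all $J\ge1$.
- **(A3)** For every real $J\ge1$ there is $\Psi_J\in\mathcal H_0$ with
$$|\Psi_J|\le1,\qquad P_1(\Psi_J\ne0)\le\frac1J,\qquad \|\Psi_J\|_2^2\ge\frac1{BJ},\qquad \|\Psi_J\|_{\mathcal H_0}^2\le BJ^{2\beta-1}.$$

These conditions hold when $P_1$ has a density bounded above and below on $[0,1]$ and $\mathcal H_0$ is the centered part of the Sobolev space $W_2^\beta$, with any equivalent norm. This covers the Brownian and Matérn kernels. Indeed, (A1) is the classical order of the widths of a Sobolev ball. Condition (A2) follows by applying $\|g\|_\infty\le C\|g\|_2^{1-1/(2\beta)}\|g\|_{\mathcal H_0}^{1/(2\beta)}$ on the span of $\phi_1,\dots,\phi_J$. For (A3), take a centered combination of two disjoint smooth bumps of width $c/J$.

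### 2.2 Sparse meta-models

Let $\mathcal P$ be the set of all $v$ with $1\le|v|\le r$, and let
$$\mathcal F=\Big\{f_0+\sum_{v\in S}f_v:\ |f_0|\le1,\ S\subset\mathcal P,\ |S|\le s,\ \|f_v\|_{\mathcal H_v}\le1\Big\}.$$
The minimax risk is
$$\mathcal R_n(\pi)=\inf_{\hat f}\sup_{m\in\mathcal F}E\|\hat f-m\|_2^2 .$$

Throughout, $c$, $C$, $n_0$ and the constants implied by $\asymp$ depend only on $(\beta,B,r)$. In particular $\pi$ may vary with $n$.

## 3 Risk bounds

We work in the range
$$d>r,\qquad d\ge s^2,\qquad s^{\frac{2\beta}{2\beta-1}}\log d\le \frac n{(\log n)^{c_0}},\quad\text{where } c_0=(r+3)\frac{2\beta+1}{2\beta-1}. \tag{3}$$
For real $J\ge1$, put
$$\rho(J)=\sqrt s\,J^{-\beta},\qquad N_J=J(1+\log J)^{r-1},\qquad K_J^2=\begin{cases}J&\text{if } r\ge2,\\ 1+J/s&\text{if } r=1.\end{cases}$$
Consider a smoothing condition and a variable selection condition:
$$nH\big(\rho(J)\big)\ge sN_J, \tag{S}$$
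$$nH\big(K_J\,\rho(J)\big)\ge K_J^2\,s\log d. \tag{V}$$
Let $J_n$ be the largest $J\ge1$ that satisfies both (it exists by Lemma 2), and let $\rho_n=\rho(J_n)$.

**Theorem 1.** *Assume (A1)–(A3), (3) and $n\ge n_0$. For every $\pi\in\mathcal L$,*
$$c\,\rho_n^2\le\mathcal R_n(\pi)\le C\rho_n^2\qquad\text{if } r\ge2,$$
$$c\,\rho_n^2/(\log n)^2\le\mathcal R_n(\pi)\le C\rho_n^2\qquad\text{if } r=1 .$$
*For $r=1$, the logarithmic factor can be removed if (S) is an equality at $J_n$.*

**Remark 1.** If $H$ is quadratic, $K_J$ cancels in (V) and the usual selection term appears. If $H$ grows more slowly, $K_J$ does not cancel, and the cost of selection depends on the smoothness.

**Remark 2.** The density $\pi$ need not be symmetric, continuous or sub-Gaussian. No condition links $\beta$ to $\pi$.

The error law need not be known.

**Theorem 2.** *Let $\Pi=\{\pi_\alpha:2\le\alpha\le\infty\}$. If $\beta\le2$, one may instead take for $\Pi$ all symmetric densities of $\mathcal L$. Under the assumptions of Theorem 1, there is a single estimator $\hat f$ such that, for every $\pi\in\Pi$,*
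$$\sup_{m\in\mathcal F}E\|\hat f-m\|_2^2\le C\rho_n^2(\pi).$$

**Remark 3.** Our estimators use $s$ and the kernel, and they search over exponentially large nets. We do not know whether a convex criterion attains the same rates. We also leave open the logarithmic gap for $r=1$.

### 3.1 Rate of convergence

**Corollary 1.** *Under the assumptions of Theorem 1 with $r\ge2$, uniformly in $\alpha\in[2,\infty]$,*
$$\mathcal R_n(\pi_\alpha)\asymp s\Big(\frac{(\log n)^{r-1}}{n\alpha}\Big)^{\frac{2\beta}{2\beta+1}}+\frac{s\log d}{n\alpha}+s\Big(\frac{\sqrt s\,(\log n)^{r-1}}{n}\Big)^{\frac{2\beta}{\beta+1}}+s\Big(\frac{\sqrt s\,\log d}{n}\Big)^{\frac{4\beta}{2\beta+1}} .$$
*For $r=1$, the order of $\rho_n^2$ is given by the same formula with the last term replaced by*
$$\Big(\frac{s\log d}n\Big)^2+s\Big(\frac{\log d}n\Big)^{\frac{4\beta}{2\beta+1}}.$$

The first two terms are the Gaussian rate for a sample of size $n\alpha$. For fixed $\alpha$ they dominate, so the rate of Kamari, Huet and Taupin is then minimax up to the power of the logarithm. The last two terms are the risk under uniform error.

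The last term is the one that (2) misses, since that rule predicts $(s\log d/n)^2$ in its place. Already for $s=1$ and $\alpha=\infty$, it dominates once $\log d$ exceeds $n^{1/(2\beta+2)}$ by a logarithmic factor.

It also separates $r=1$ from $r=2$. For $\beta=1$, $s\asymp n^{1/5}$ and $\log d\asymp n^{2/5}$, the risks are as follows, up to logarithms.

| | Gaussian error | Uniform error | Rule (2), uniform error |
|---|---|---|---|
| $r=1$ | $n^{-2/5}$ | $n^{-3/5}$ | $n^{-7/10}$ |
| $r\ge2$ | $n^{-2/5}$ | $n^{-7/15}$ | $n^{-7/10}$ |

## 4 Main arguments of the proof of Theorem 1

From now on $L=\log d$ and, unless stated otherwise, $J=J_n$, $N=N_J$ and $K=K_J$. The lemmas of this section are proved in Section 7.

### 4.1 Sketch of the proof

A function of norm $\rho$ can reach the level $\kappa\rho$ on a set of probability $\kappa^{-2}$. The observations falling in this set carry information of order $n\kappa^{-2}H(\kappa\rho)$.

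Describing the function with pointwise accuracy $\kappa\rho$ costs only about $sN\kappa^{-2}\log(2\kappa)$ for its coefficients, but still $sL$ for its support. The function $H$ grows at least linearly and at most quadratically. Hence the first cost is most restrictive at $\kappa=1$, which gives (S). The second is most restrictive at the largest relevant level $\kappa=K$, which gives (V).

With interactions, that level is reached by
$$\Psi_J(x_1)\sum_{j=1}^s\pm\Psi_1(x_{a_j}).$$
Here all $s$ variables $a_j$ must be identified from the same $n/J$ observations. In an additive model the $s$ bumps occur independently, and $K$ is smaller.

For the upper bound, we run one selection procedure at each dyadic level. We combine the outputs with weights that turn the losses of all levels into the squared $L^2$ norm. This halves the error of a preliminary estimator, and we iterate.

#### 4.1.1 Comparison with related works

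The testing method of Le Cam (1973) and the $\rho$-estimators of Baraud and Birgé (2018) control the Hellinger loss $E_XH(\hat f-m)$. For uniform error this is a truncated $L^1$ loss, which does not determine the $L^2$ risk. We take the test function from Baraud and Birgé and add a tolerance to it. Iteration over shrinking local nets goes back to Le Cam; see also Neykov (2023). Treating the levels of a function separately is inspired by the proofs of the restricted isometry property by Bourgain (2014) and Haviv and Regev (2017).

### 4.2 The Hellinger function

Growth bounds like the following ones appear, for symmetric densities, in Wang and Gao (2026).

**Lemma 1.** *For $\pi\in\mathcal L$, the function $H$ is even, continuous and nondecreasing on $[0,\infty)$, and $\sqrt H$ is subadditive. For $t>0$ and $\kappa\ge1$,*
$$\min\{\kappa H(t)/2,\,1\}\le H(\kappa t)\le\lceil\kappa\rceil^2H(t), \tag{4}$$
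$$t^2/(4+t^2)\le H(t)\le2t. \tag{5}$$
*For $\pi=\pi_\alpha$, $H(t)\asymp\min(\alpha t^2,t,1)$ with absolute constants.*

**Lemma 2.** *Under (3) and for $n\ge n_0$, the number $J_n$ exists, and (S) or (V) is an equality at $J_n$. Moreover $J\le2n$ and*
$$s(N+K^2L)\le Cn/(\log n)^4. \tag{6}$$

### 4.3 Dual Sudakov minoration

Let $V_v$ be the span of the $\phi_{v,\ell}$ with $\langle\ell\rangle\le J$. The standard count of a hyperbolic cross gives $\dim V_v\asymp J(1+\log J)^{|v|-1}$. Let $\mathcal M_k$ be the set of functions $g_0+\sum_{v\in S}g_v$ with $g_0\in\mathbb R$, $S\subset\mathcal P$, $|S|\le k$ and $g_v\in V_v$.

We use the dual Sudakov minoration (Pajor and Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|$ on a Euclidean space, the Euclidean ball of radius $\rho$ has a $u$-net for $\|\cdot\|$ of log-cardinality at most $C(\rho\,E\|G\|/u)^2$. Here $G$ is a standard Gaussian vector and $C$ is absolute.

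**Lemma 3.**

*(a) $\sum_{\langle\ell\rangle\le J}\phi_{v,\ell}^2\le B^r\dim V_v$ for all $v\in\mathcal P$.*

*(b) $\|g\|_4^4\le CJ\|g\|_2^4$ for all $k$ and all $g\in\mathcal M_k$.*

*(c) For $p\ge2$, the set $\{g\in\mathcal M_k:\|g\|_2\le\rho\}$ has a $u$-net in $L^p$ of log-cardinality at most $C\{kL+(k+1)Np\rho^2/u^2\}$.*

Part (b) contains no logarithm and no dependence on $k$ or $d$. For trigonometric hyperbolic crosses in fixed dimension, it is an inequality of Temlyakov (1986).

### 4.4 Tests with a tolerance

The next two lemmas are variants of the tools of Baraud and Birgé (2018).

**Lemma 4.** *Let $p,q,w$ be densities. Let $\psi=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$, with arbitrary values in $[-1,1]$ where $p=q=0$. Then*
$$\int e^{\psi/32}w\le1+\frac{h^2(w,p)}3-\frac{h^2(p,q)}{512}.$$

**Lemma 5.** *Let $\Theta$ be a finite set with weights satisfying $\sum_\theta e^{-\Delta(\theta)}\le1$. Let $T_{\theta,\theta'}=-T_{\theta',\theta}$ be functions of $(X,Y)$, and let $D$ be a symmetric function on $\Theta^2$. From $n'$ observations one can select $\tilde\theta\in\Theta$ with the following property. If $\theta$ and $b$ satisfy $Ee^{T_{\theta,\theta'}}\le1+b-D(\theta,\theta')$ for all $\theta'$, then, with probability at least $1-e^{-z}$,*
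$$D(\theta,\tilde\theta)\le b+\frac{\Delta(\theta)+z}{n'}.$$

Define the loss with tolerance $u>0$ by
$$\Lambda_u(g)=E_X\big[H(g(X))\,\mathbf 1\{|g(X)|>u\}\big].$$
At each point, the largest of $k$ summands has modulus at least $1/k$ times that of their sum. Hence (4) gives
$$\Lambda_{ku}(g_1+\dots+g_k)\le k^2\sum_{l=1}^k\Lambda_u(g_l). \tag{7}$$

**Lemma 6.** *Let $\mathcal N$ be a finite set of functions and $u>0$. Using $\pi$ and $n'$ observations, one can select $\tilde f\in\mathcal N$ such that, with probability at least $1-e^{-z}$,*
$$\Lambda_{6u}(m-\tilde f)\le C\Big\{\min_{f\in\mathcal N}\Lambda_u(m-f)+\frac{\log|\mathcal N|+z}{n'}\Big\}.$$
*This remains true if the actual error density is some $\pi'$ with $h^2(\pi',\pi)\le H(u)/1000$.*

## 5 Proof of Theorem 1

### 5.1 Upper bound

Let $f^\circ\in\mathcal M_s$ be obtained by projecting each term $m_v$ on $V_v$. By (A1),
$$\|m-f^\circ\|_2^2\le B^r\rho_n^2,\qquad \|f^\circ\|_2^2\le2B^rs.$$
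Let $i_1$ be the smallest positive integer with $4^{i_1}\rho_n^2\ge2B^rs$. Then $i_1\le C\log n$. For $1\le i\le i_1$ put
$$n_i=\big\lfloor n(2^{-i/2}+1/i_1)/8\big\rfloor,$$
so that $\sum_in_i\le n/2$.

**Lemma 7.** *There are constants $\delta\in(0,1)$ and $i_0$ with the following property. Let $i_0<i\le i_1$, $\rho=2^i\rho_n$ and $\bar f\in\mathcal M_s$. From $n_i$ observations one can construct $f^+\in\mathcal M_s$ with $\|f^+-\bar f\|_2\le\rho$ such that, if $\|\bar f-f^\circ\|_2\le\rho$,*
$$P\big(\|f^+-f^\circ\|_2>\rho/2\big)\le e^{-2i}.$$
*This remains true if the actual error density is some $\pi'$ with $h^2(\pi',\pi)\le H(\delta\rho)/1000$.*

Start from $\bar f=0$ and apply Lemma 7 for $i=i_1,\dots,i_0+1$ on disjoint subsamples, each output being the next center. Let $\hat f$ be the last output, with $\hat f=0$ if $i_1\le i_0$.

If no step fails, then $\|\hat f-f^\circ\|_2\le2^{i_0}\rho_n$. If the first failure occurs at step $i$, the moves from that step on add up to at most $2^{i+1}\rho_n$, so $\|\hat f-f^\circ\|_2\le3\cdot2^i\rho_n$. Therefore
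$$E\|\hat f-f^\circ\|_2^2\le\rho_n^2\Big(4^{i_0}+9\sum_{i\ge1}4^ie^{-2i}\Big)\le C\rho_n^2 .$$
Together with the bound on $\|m-f^\circ\|_2$, this proves the upper bound. $\square$

### 5.2 Proof of Lemma 7

In this proof $C$ does not depend on $\delta$, while $C_\delta$ may. Let $j_1$ be the smallest integer with $2^{j_1}\ge\sqrt J/\delta^2$, and put $u_j=2^j\delta\rho$ for $0\le j\le j_1$. We take $i_0$ large enough that $\|m-f^\circ\|_2\le u_0$.

**Step 1: weights.** Let $W(t)=t^2/H(t)$. By (4), $W(t)\le W(2t)$, and $W(t)\le4W(t')$ whenever $0<t\le t'$. Put
$$w_0=W(u_0),\qquad w_j=W(u_j)-W(u_{j-1})\ge0\quad(j\ge1).$$
For every function $g$,
$$\sum_jw_j\Lambda_{u_j}(g)\le4\|g\|_2^2,\qquad w_j\Lambda_{u_j}(g)\le4E\big[g^2;\,|g|>u_j\big], \tag{8}$$
$$E\big[g^2;\ 72u_0<|g|\le u_{j_1}\big]\le144^2\sum_jw_j\Lambda_{72u_j}(g). \tag{9}$$
Indeed, the weights telescope, and $W(u_j)H(t)\le4t^2$ when $|t|>u_j$. This gives (8). For (9), let $72u_0<|t|\le u_{j_1}$ and let $j$ be the largest index with $72u_j<|t|$. Then $W(u_j)H(t)\ge u_j^2\ge t^2/144^2$.

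**Step 2: nets.** Call $j$ *high* if $r=1$ and $u_j>\rho/\delta$. Put $k_j=\min(2s,\lfloor\delta^{-4}4^{-j}J\rfloor)$ for high $j$, and $k_j=2s$ otherwise. Since $4^{j_1}\le4J/\delta^4$, in all cases
$$k_j\le C_\delta\,s\min(1,K^24^{-j}).$$
Let $\mathcal N_j$ be the translate by $\bar f$ of a $(u_j/2)$-net, in $L^{3j+2}$, of $\{g\in\mathcal M_{k_j}:\|g\|_2\le\rho\}$. Put $z_j=2i+j+1$. Lemma 3(c) and $4^j\le C_\delta sN$ give
$$\log|\mathcal N_j|+z_j\le C_\delta\big\{sN4^{-j}(i+j+1)+sL\min(1,K^24^{-j})\big\}. \tag{10}$$

We now approximate $g=f^\circ-\bar f$, which lies in $\mathcal M_{2s}$ and has norm at most $\rho$. For high $j$, let $e_j$ be the sum of the components $g_a$ with $J\|g_a\|_2^2\le\delta^2u_j^2$. Otherwise let $e_j=0$. Then $g-e_j\in\mathcal M_{k_j}$ and $\|g-e_j\|_2\le\rho$.

The components of $e_j$ are independent and centered. By Lemma 3(b),
$$Ee_j^4\le3\rho^4+CJ\sum_a\|g_a\|_2^4\,\mathbf 1\{J\|g_a\|_2^2\le\delta^2u_j^2\}.$$
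Summing the geometric series in $j$, separately for each $a$, we get
$$\sum_jE\big[e_j^2;\,|e_j|>u_j\big]\le\sum_{j\text{ high}}\frac{Ee_j^4}{u_j^2}\le4\delta^2\rho^2+C\delta^2\sum_a\|g_a\|_2^2\le Cu_0^2 .$$

Choose $f_j\in\mathcal N_j$ such that $e_j'=f^\circ-e_j-f_j$ satisfies $\|e'_j\|_{3j+2}\le u_j/2$. By Markov's inequality,
$$E\big[e_j'^2;\,|e_j'|>u_j\big]\le u_j^22^{-3j-2}\le2^{-j}u_0^2.$$
Since $m-f_j=(m-f^\circ)+e_j+e_j'$, inequalities (7) and (8) yield
$$\sum_jw_j\Lambda_{3u_j}(m-f_j)\le Cu_0^2.$$

For each $j$, apply Lemma 6 to $\mathcal N_j$ with tolerance $3u_j$ and $z=z_j$, on the same $n_i$ observations. Call the output $\tilde f_j$. With probability at least $1-\sum_je^{-z_j}\ge1-e^{-2i}$,
$$\sum_jw_j\Lambda_{18u_j}(m-\tilde f_j)\le C(u_0^2+Z),\qquad Z=\frac1{n_i}\sum_jw_j\big(\log|\mathcal N_j|+z_j\big). \tag{11}$$

**Step 3: bound on $Z$.** By (4), (S) and (V), for $\kappa\ge1$,
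$$\frac{sN}{H(\kappa\rho_n)}\le\frac{2n}\kappa+sN,\qquad\frac{sK^2L}{H(\kappa K\rho_n)}\le\frac{2n}\kappa+sK^2L .$$
Also $w_j\le4W(2^j\rho)=4^{j+1}\rho^2/H(2^{i+j}\rho_n)$. For the first term of (10), this gives
$$\sum_jw_jsN4^{-j}(i+j+1)\le4\rho^2\sum_j(i+j+1)\big(2^{1-i-j}n+sN\big)\le C_\delta\rho^2\big(i2^{-i}n+sN\log^2n\big).$$
For the second term, the weights telescope over the indices with $2^j\le K$:
$$sL\sum_{2^j\le K}w_j\le4sL\,W(K\rho)\le4\rho^2\big(2^{1-i}n+sK^2L\big).$$
The remaining indices contribute
$$\sum_{2^j>K}w_jsK^2L4^{-j}\le4\rho^2\sum_{2^j>K}\big(K2^{1-i-j}n+sK^2L\big)\le C_\delta\rho^2\big(2^{-i}n+sK^2L\log n\big).$$
We have $n_i\ge cn(2^{-i/2}+1/\log n)$. With (6), we conclude that
$$Z\le C_\delta\rho^2\big(i2^{-i/2}+1/\log n\big).$$
For given $\delta$, this is at most $u_0^2$ once $i_0$ and $n_0$ are large enough.

**Step 4: combination of the levels.** Fix a finite $u_0$-net, in $L^2$, of $\{f\in\mathcal M_s:\|f-\bar f\|_2\le\rho\}$, contained in that set. Let $f^+$ minimize $\sum_jw_j\Lambda_{36u_j}(f-\tilde f_j)$ over the net.

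The net contains some $f^*$ with $\|f^*-f^\circ\|_2\le u_0$, hence $\|f^*-m\|_2\le2u_0$. On the event (11), inequalities (7) and (8) show that the criterion is at most $Cu_0^2$ at $f^*$. The same then holds at $f^+$. By (7), the difference $e=f^+-f^*$ satisfies
$$\sum_jw_j\Lambda_{72u_j}(e)\le Cu_0^2.$$
Moreover $e\in\mathcal M_{2s}$ and $\|e\|_2\le2\rho$, so Lemma 3(b) gives
$$E\big[e^2;\,|e|>u_{j_1}\big]\le CJ\rho^4/u_{j_1}^2\le Cu_0^2 .$$
The region $|e|\le72u_0$ contributes at most $Cu_0^2$, and (9) controls the rest. Hence $\|f^+-f^\circ\|_2^2\le C\delta^2\rho^2$. It remains to choose $\delta$ with $C\delta^2\le1/4$. $\square$

### 5.3 Intermediate lemmas for the lower bound

Two translates of $\pi$ may be at infinite Kullback divergence. In the spirit of Yang and Barron (1999), we compare them with a smoothed density. Let $q_u$ be the convolution of $\pi$ with the Laplace density $e^{-|x|/u}/(2u)$. We use the inequality
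$$\mathrm{KL}(p\|q)\le\big(2+\log\|p/q\|_\infty\big)\,h^2(p,q) \tag{12}$$
of Birgé and Massart (1998, Lemma 5).

**Lemma 8.** *If $H(u)\le1$, then for all real $t$,*
$$\pi^t\le Ce^{|t|/u}q_u,\qquad h^2(\pi^t,q_u)\le C(1+|t|/u)^2H(u),$$
$$\mathrm{KL}(\pi^t\|q_u)\le C(1+|t|/u)^3H(u).$$

*Proof.* Let $\pi(y)>0$. If $\pi(y+u/2)\le\pi(y)/25$, log-concavity gives $\pi(x+u/2)\le\pi(x)/25$ for all $x\ge y$. Then $P(\varepsilon>y+u/2)\le P(\varepsilon>y)/25$. The same reasoning applies on the left of $y$.

If this happened on both sides, $[y-u/2,y+u/2]$ would have mass at least $24/25$ under $\pi$ and at most $1/25$ under $\pi^u$. By the Cauchy–Schwarz inequality, we would get $\int\sqrt{\pi\pi^u}\le2/5$, that is $H(u)\ge6/5$.

So $\pi\ge\pi(y)/25$ on one half of this interval. Taking $y=x-t$ gives $q_u(x)\ge e^{-|t|/u-1/2}\pi(x-t)/100$.

Next, let $\xi$ have the Laplace density. By convexity and (4),
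$$h^2(\pi^t,q_u)\le EH(t-\xi)\le E(1+|t-\xi|/u)^2H(u).$$
This gives the second bound, and (12) gives the third. $\square$

**Lemma 9.** *Let $e_{j,a}$, for $j\le D$ and $a\le M$, be orthogonal functions of common norm $\eta$. Let $f_\theta=\sum_j\zeta_je_{j,a_j}$, where the signs $\zeta_j$ and the indices $a_j$ forming $\theta$ are independent and uniform. Suppose that every $f_\theta$ is in $\mathcal F$, and that some family of densities $(Q_x)$ satisfies*
$$I:=nE\,\mathrm{KL}\big(\pi^{f_\theta(X)}\,\|\,Q_X\big)\le\tfrac12D\log(2M).$$
*Then $\mathcal R_n(\pi)\ge D\eta^2/40$.*

*Proof.* Project an estimator on the span of $(e_{j,a})_a$ and round it to the nearest $\pm e_{j,a}$. Each index $j$ that is decoded wrongly costs at least $\eta^2/2$ in squared loss.

Let $p$ be the average over $j$ of the error probabilities. The mutual information between $\theta$ and the sample is at most $I$. By Fano's inequality in each coordinate, it is at least $D\{(1-p)\log(2M)-\mathrm{ent}(p)\}$, where $\mathrm{ent}$ is the binary entropy. This exceeds $\frac12D\log(2M)$ if $p<1/20$. $\square$

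### 5.4 Lower bound

Let $\gamma\in(0,1)$ be small. By (4), $H(\gamma t)\le2\gamma H(t)$ whenever $H(t)<1$. By Lemma 2, one of the following cases occurs.

**Case 1: (S) is an equality.** Then $H(\rho_n)=sN/n<1$. Fix $s$ sets $v$ of size $r$, which is possible by (3). Take $M=1$ and the $D\asymp sN$ functions
$$\gamma\rho_nD^{-1/2}\phi_{v,\ell},\qquad\langle\ell\rangle\le J.$$
Each component of $f_\theta$ has squared RKHS norm at most $B^r\gamma^2$.

Put $u=\gamma\rho_n$ and $Q_x=q_u$. Khintchine's inequality and Lemma 3(a) give $E_\theta|f_\theta(x)|^3\le Cu^3$. By Lemma 8,
$$I\le CnH(u)\le C\gamma sN.$$
For a small constant $\gamma$, Lemma 9 gives $\mathcal R_n\ge c\rho_n^2$.

In the other two cases (V) is an equality, so $H(K\rho_n)=sK^2L/n<1$. Take $D=s$ disjoint groups of $M=\lfloor(d-1)/s\rfloor$ variables in $\{2,\dots,d\}$. By (3), $\log(2M)\ge L/4$. In $e_{j,a}$, the index $a$ now runs over the $j$-th group. Put $u=\gamma K\rho_n$, so that
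$$nH(u)\le2\gamma sK^2L.$$

**Case 2: (V) is an equality and $r\ge2$.** Take
$$e_{j,a}(x)=\gamma J^{1/2-\beta}\,\Psi_J(x_1)\Psi_1(x_a).$$
By (A3), its RKHS norm is at most $\gamma B$, and $s\eta^2\ge c\gamma^2\rho_n^2$. Khintchine's inequality gives $E_\theta|f_\theta(x)|^3\le Cu^3$.

Take $Q_x=q_u$ if $\Psi_J(x_1)\ne0$, and $Q_x=\pi$ otherwise. Then
$$I\le CnH(u)/J\le C\gamma sL.$$
For a small constant $\gamma$, Lemma 9 gives $\mathcal R_n\ge c\rho_n^2$.

**Case 3: (V) is an equality and $r=1$.** Take $e_{j,a}(x)=\gamma J^{1/2-\beta}\Psi_J(x_a)$. Again the RKHS norm is at most $\gamma B$, and $s\eta^2\ge c\gamma^2\rho_n^2$.

The variable $U=f_\theta(X)$ is a sum of independent centered terms bounded by $u$, with total variance at most $u^2/K^2$. Thus $EU^4\le4u^4/K^2$. Also $P(U\ne0)\le\min(1,s/J)\le2/K^2$. It follows that
$$E\big[(1+|U|/u)^3;\,U\ne0\big]\le C/K^2.$$

Take $Q=(1-K^{-2})\pi+K^{-2}q_u$ for all $x$. By convexity, $\mathrm{KL}(\pi\|Q)\le CH(u)/K^2$. Lemma 8, (12) and the convexity of $h^2$ give
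$$\mathrm{KL}(\pi^t\|Q)\le C\log(2K)\,(1+|t|/u)^3H(u).$$
Hence $I\le C\gamma\log(2K)\,sL$. Lemma 9 applies with $\gamma=c/\log(2K)$ and gives $\mathcal R_n\ge c\rho_n^2/(\log n)^2$. $\square$

## 6 Proofs of Corollary 1 and Theorem 2

### 6.1 Proof of Corollary 1

By Lemma 1, conditions (S) and (V) imply, up to constants,
$$n\alpha\rho_n^2\ge sN,\qquad n\alpha\rho_n^2\ge sL,\qquad n\rho_n\ge sN,\qquad n\rho_n\ge sKL .$$
One of (S) and (V) is an equality, and by (6) the value of $H$ in it is small. So one of these four inequalities is an equality up to constants.

Substitute $\rho_n=\sqrt sJ^{-\beta}$, replace $N$ by $J(\log n)^{r-1}$, and solve each equality for $\rho_n^2$. This gives the four terms of the corollary, in order. For $r=1$, use $K\asymp1+\sqrt{J/s}$ in the last one.

The replacement is valid for the upper bound on $\rho_n^2$, because $J\le2n$. It is valid for the lower bound when $J\ge n^{1/(4\beta+4)}$. For smaller $J$ we have $\rho_n^2\ge sn^{-\beta/(2\beta+2)}$, which already dominates the first and third terms. $\square$

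### 6.2 Proof of Theorem 2

The quantities $H$, $J$ and $\rho_n$ refer to the true density $\pi$. Put $\tau=H(\rho_n)$. By Lemma 2, $\tau\le C/(\log n)^4$. By (S), (V), (4) and (5),
$$n\tau\ge sN,\qquad n\tau\ge sL/4,\qquad n\tau\ge\max(J,\,nJ^{-2\beta}/5)\ge cn^{1/(2\beta+1)}. \tag{13}$$

**Step 1: nets.** There is a finite $\Pi_n\subset\Pi$ with $\log|\Pi_n|\le Cn^{1/(2\beta+1)}$ that approximates every element of $\Pi$ within $h^2\le Cn^{1/(2\beta+1)-1}$.

For symmetric densities and $\beta\le2$, this holds because the Hellinger $\epsilon$-entropy of $\mathcal L$ is at most $C\epsilon^{-1/2}$ (Doss and Wellner, 2016; Kim and Samworth, 2016). It suffices to take $\epsilon=n^{-2/5}$.

For the $\pi_\alpha$, put $b=1/\alpha\in[0,1/2]$. The derivative of $\exp(-|x|^{1/b})$ in $b$ has $L^1$ norm $2\int_0^\infty y^b|\log y|e^{-y}dy\le C$. The normalization $2\Gamma(1+b)$ and the variance $\Gamma(1+3b)/(3\Gamma(1+b))$ are smooth and positive. A dilation by $\lambda\ge1$ moves a symmetric unimodal density by at most $2(\lambda-1)$ in $L^1$. So $b\mapsto\pi_{1/b}$ is Lipschitz in $L^1$, and a grid of $n$ points suffices.

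Next, for each integer $J'\le2n$, the class $\mathcal F$ has a $C\rho(J')$-net $\mathcal C_{J'}$ in $L^2$ with
$$\log|\mathcal C_{J'}|\le Cs(N_{J'}+L).$$
To see this, choose the support, truncate each component at $\langle\ell\rangle\le J'$, and cover the remaining ellipsoid at radius $B^{r/2}J'^{-\beta}$. By the volume bound, one component costs at most
$$\sum_{\langle\ell\rangle\le J'}\log\big(3(J'/\langle\ell\rangle)^\beta\big)\le CN_{J'}+C\int_1^{J'}N_t\frac{dt}t\le CN_{J'}.$$
The constant term costs at most $CN_{J'}$ as well.

**Step 2: estimation of $\pi$.** Consider the joint densities $\pi'(y-f(x))$ with respect to $P_X\otimes dy$, for $J'\le2n$, $f\in\mathcal C_{J'}$ and $\pi'\in\Pi_n$. Give them the weights $\Delta=\log(2n|\mathcal C_{J'}||\Pi_n|)$.

Take $J'=\lceil J\rceil$. Since $H(t)\le(1+|t|/\rho_n)^2\tau$, inequality (13) shows that some candidate has weight at most $Cn\tau$ and lies within $h^2\le C\tau$ of the true joint density.

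Apply Lemmas 4 and 5 on half of the sample, with $T=\psi/32$, $D=h^2/512$ and $z=n\tau$. With probability at least $1-e^{-n\tau}$, the selected candidate is also within $h^2\le C\tau$ of the truth. Its error density $\hat\pi$ then satisfies $h^2(\pi^t,\hat\pi)\le C\tau$ for some $t$.

By symmetry the same bound holds for $-t$. So $H(t)\le H(2t)\le C\tau$, and therefore
$$h^2(\pi,\hat\pi)\le C_1\tau \tag{14}$$
for a constant $C_1$.

**Step 3: plug-in.** Run the estimator of Section 5.1 with $\hat\pi$ on the other half of the sample. Denote the corresponding quantities by $\hat H$, $\hat J$ and $\hat\rho_n$.

On the event (14), $\sqrt{\hat H}\ge\sqrt H-2\sqrt{C_1\tau}$. Since $\tau$ is small, (4) provides a constant $\kappa$ such that
$$\hat H(t)\ge H(t)/4\ge1000\,C_1\tau\qquad\text{for all } t\ge\kappa\rho_n. \tag{15}$$

Replacing $J$ by $J/\kappa'$ multiplies the arguments of $H$ in (S) and (V) by at least $\kappa'^{\beta-1/2}$, and it decreases the right-hand sides. By (4), (6) and (15), for a large constant $\kappa'$ both conditions hold for $\hat H$ at $J/\kappa'$, provided $J\ge\kappa'$. Since $\hat J\ge1$, we have $\hat J\ge J/\kappa'$ in all cases. Thus $\hat\rho_n\le C\rho_n$.

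By (14) and (15), Lemma 7 applies at each step with $\delta2^i\hat\rho_n\ge\kappa\rho_n$. The radii of the remaining steps add up to at most $C\rho_n$. The computation of Section 5.1 therefore bounds the conditional risk by $C\rho_n^2$.

Outside the event (14), the loss is at most $Cs$. By (13) and $J\le2n$, we have $se^{-n\tau}\le C\rho_n^2$. $\square$

## 7 Proofs of Section 4

### 7.1 Proof of Lemma 1

Continuity of $H$ and subadditivity of $\sqrt H$ follow from the properties of translations in $L^2(\mathbb R)$. Put
$$A(t)=1-H(t)/2=\int\sqrt{\pi(x)\pi(x-t)}\,dx.$$
This function is even, equals $1$ at $0$, and is log-concave by Prékopa's theorem. So it is nonincreasing on $[0,\infty)$, and
$$A(\kappa t)\le A(t)^\kappa\le e^{-\kappa H(t)/2}.$$
Since $2(1-e^{-y})\ge\min(y,1)$, the lower bound in (4) follows. The upper bound comes from monotonicity and subadditivity.

The Cauchy–Schwarz inequality gives
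$$t=\int(x-t/2)(\pi^t-\pi)\le\sqrt{H(t)(4+t^2)}.$$
By unimodality, $H(t)\le\int|\pi^t-\pi|\le2t\sup\pi$. Moreover $\sup\pi\le1$ on $\mathcal L$ (Lovász and Vempala, 2007, Lemma 5.5). This proves (5).

For $\pi_\alpha$ we may ignore the rescaling, whose factor is bounded above and below. The case $\alpha=\infty$ is immediate. For finite $\alpha$, the Fisher information is $\alpha\Gamma(2-1/\alpha)/\Gamma(1+1/\alpha)\le C\alpha$, so $H(t)\le C\alpha t^2$.

For $t\le1/\alpha$ and $x\in[1,1+1/\alpha]$, the density at $x$ is bounded below, and $(x+t)^\alpha-x^\alpha\ge\alpha t$. Hence $H(t)\ge c\alpha^{-1}(\alpha t)^2$. For $t\ge1/\alpha$, (4) then gives $H(t)\ge c\min(t,1)$. $\square$

### 7.2 Proof of Lemma 2

The left-hand sides of (S) and (V) are continuous and nonincreasing in $J$, because $\beta>1/2$. The right-hand sides are continuous and increase to infinity. Both conditions hold at $J=1$, by (3) and (5). This gives the existence of $J_n$ and the equality.

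Put $\lambda=(s^{2\beta/(2\beta-1)}L/n)^{(2\beta-1)/(2\beta+1)}$. By (3), $\lambda\le(\log n)^{-r-3}$.

From (S) and $H(t)\le2t$ we get $J^{\beta+1}\le2n/\sqrt s$. Hence $J\le2n$ and
$$sJ/n\le2\big(s^{(2\beta+1)/(2\beta)}/n\big)^{\beta/(\beta+1)}\le C\lambda.$$
If $r\ge2$, (V) gives $J^{\beta+1/2}\le2n/(\sqrt sL)$, so $sK^2L/n\le2\lambda$. If $r=1$, it gives $J^{\beta+1/2}\le2n/L$, so $sK^2L/n=(s+J)L/n\le3\lambda$. Since $N\le CJ(\log n)^{r-1}$, (6) follows. $\square$

### 7.3 Proof of Lemma 3

(a) When the other indices are fixed, $\ell_a$ runs over an initial segment of the integers. By (A2), replacing $\phi_{\ell_a}^2$ by $B$ does not decrease the sum. Do this for each $a\in v$.

(b) Let $z=\sum_{\ell\ge1}c_\ell\phi_\ell$ be a finite sum. Let $z_i$ be its part with $2^i\le\ell<2^{i+1}$, and put $b_i=2^{i/4}\|z_i\|_2$. By (A2), $\|z_i\|_\infty\le C2^{i/2}\|z_i\|_2$. Expand $z^4$ and, in each product, bound the two factors of lowest index in sup norm. This gives
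$$Ez^4\le C\sum_{i_1\le i_2\le i_3\le i_4}2^{-(i_4-i_1)/4}\,b_{i_1}b_{i_2}b_{i_3}b_{i_4}\le C\sum_ib_i^4\le C\Big(\sum_\ell\sqrt\ell\,c_\ell^2\Big)^2,$$
where the second step uses the arithmetic-geometric mean inequality.

Since $z$ is centered, $E(a+z)^4\le(a^2+4\|z\|_4^2)^2$ for every real $a$. With $\phi_0=1$, $\lambda_0=1$ and $\lambda_\ell=C\sqrt\ell$, we have shown that
$$\Big\|\sum_{\ell\ge0}c_\ell\phi_\ell\Big\|_4^2\le\sum_{\ell\ge0}\lambda_\ell c_\ell^2 .$$

This inequality tensorizes, as in the usual proof of hypercontractivity. If $g=\sum_\ell c_\ell(x_1,\dots,x_{d-1})\phi_\ell(x_d)$, integrate first in $x_d$ and apply Minkowski's inequality:
$$\|g\|_4^2\le\Big\|\sum_\ell\lambda_\ell c_\ell^2\Big\|_2\le\sum_\ell\lambda_\ell\|c_\ell\|_4^2.$$
By induction, $\|g\|_4^2$ is at most the sum of the squared coefficients of $g$ weighted by $\prod_a\lambda_{\ell_a}$. On $\mathcal M_k$ these weights are at most $C^r\sqrt J$.

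(c) There are at most $(d+1)^{rk}$ supports. For a fixed support, let $G$ have independent standard Gaussian coefficients in the orthonormal basis. By (a), $G(x)$ has variance at most $C(k+1)N$. Hence
$$E\|G\|_p\le(E\|G\|_p^p)^{1/p}\le C\sqrt{p(k+1)N},$$
and the dual Sudakov minoration applies. $\square$

### 7.4 Proofs of Lemmas 4 to 6

*Lemma 4.* Put $a=h(p,q)$, $b=h(w,p)$ and $\mu=(\sqrt p+\sqrt q)/2$. Then $\sqrt p=\mu(1-\psi)$, $\sqrt q=\mu(1+\psi)$ and $\int\mu^2\psi=0$. Therefore
$$\int\psi p=\int\mu^2(\psi^3-2\psi^2)\le-\int\mu^2\psi^2=-a^2/4 .$$
Use $w-p=(\sqrt w-\sqrt p)^2+2\sqrt p(\sqrt w-\sqrt p)$ and $|\psi|\sqrt p\le|\sqrt q-\sqrt p|$. They give
$$\int\psi w\le-\frac{a^2}4+b^2+2ab\le-\frac{a^2}8+9b^2,\qquad\int\psi^2w\le2a^2+2b^2 .$$
Conclude with $e^y\le1+y+y^2$ for $|y|\le1$. $\square$

*Lemma 5.* Let $\tilde\theta$ minimize
$$\Gamma(\theta)=\max_{\theta'}\Big\{\sum_{i=1}^{n'}T_{\theta,\theta'}(X^{(i)},Y^{(i)})+n'D(\theta,\theta')+\Delta(\theta)-\Delta(\theta')\Big\},$$
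where $(X^{(i)},Y^{(i)})$ are the observations. Bounding the maximum of the exponentials by their sum gives $Ee^{\Gamma(\theta)}\le e^{n'b+\Delta(\theta)}$. By antisymmetry,
$$2n'D(\theta,\tilde\theta)\le\Gamma(\theta)+\Gamma(\tilde\theta)\le2\Gamma(\theta).$$
Markov's inequality ends the proof. $\square$

*Lemma 6.* For $f,f'\in\mathcal N$, put $T_{f,f'}(x,y)=0$ if $|f(x)-f'(x)|\le3u$.

If $f'(x)>f(x)+3u$, put $a=f(x)+u$ and $b=f'(x)-u$. Let $T_{f,f'}(x,y)=\psi(y)/32$, where $\psi$ is the function of Lemma 4 for $(p,q)=(\pi^a,\pi^b)$. Where both densities vanish, take $\psi(y)=\operatorname{sign}(y-(a+b)/2)$. The case $f'(x)<f(x)-3u$ is defined by antisymmetry and is treated in the same way.

A log-concave location family has a monotone likelihood ratio, and the support of $\pi$ is an interval containing $0$. So $\psi$ is nondecreasing. Consequently $E[e^{T_{f,f'}}\mid X=x]$ does not decrease when $m(x)$ is replaced by $t=\max(m(x),a)$.

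We have
$$h^2(\pi'^{\,t},\pi^a)\le2H(t-a)+H(u)/500,\qquad b-a\ge\max\{u,\,(f'(x)-f(x))/3\}.$$
Lemma 4 and (4) then give
$$E\big[e^{T_{f,f'}}\mid X=x\big]\le1+H(t-a)-\frac{H(f'(x)-f(x))}{9000}.$$
Moreover $H(t-a)\le H(m(x)-f(x))\,\mathbf 1\{|m(x)-f(x)|>u\}$. Integrating in $x$,
$$Ee^{T_{f,f'}}\le1+\Lambda_u(m-f)-\Lambda_{3u}(f-f')/9000 .$$

Apply Lemma 5 with constant weights $\log|\mathcal N|$, at a minimizer $f$ of $\Lambda_u(m-f)$. This bounds $\Lambda_{3u}(f-\tilde f)$ by the right-hand side of the lemma. Finally, (7) gives
$$\Lambda_{6u}(m-\tilde f)\le4\Lambda_u(m-f)+4\Lambda_{3u}(f-\tilde f).\qquad\square$$
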